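# The limits of closed-form convex hulls for bounded monomial sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Richard and Tawarmalani described in closed form the convex hull of $x_1x_2^{b_2}=y$ when all three variables are bounded. The monomial $x_1^{b_1}x_2^{b_2}$ was left open. We determine exactly how far such descriptions extend. We admit every finite formula in the original variables that uses arithmetic, roots of polynomials, case distinctions and arbitrary univariate analytic functions. For $b_1,b_2\ge 1$, the hull has such a formula for all positive bounds if and only if $b_1=b_2$ or one exponent is rational. A family of exponent pairs admits formulas of bounded size if and only if it is covered by the diagonal and finitely many lines $b_i=r$ with $r$ rational. In particular, no bound on the size suffices for all integer exponents. The negative statements follow from a theorem on monomials in $n\ge2$ variables. When the exponents are distinct irrational numbers greater than one and the lower bound on the product is redundant, the hull cannot be described, even implicitly, with analytic functions of fewer than $n$ variables.

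## 1 Introduction

McCormick's scheme [13] relaxes a factorable function, one assembled from univariate functions by sums and products, by relaxing each operation in its expression. This has motivated a long search for explicit convex hulls of the sets that arise from such operations. Al-Khayyal and Falk [1] treat the bilinear term over a rectangle. Jach et al. [10] and Khajavirad and Sahinidis [11] obtain envelopes of wider classes of functions. Nguyen, Richard and Tawarmalani [14] also exploit bounds on the value of a monomial. Anstreicher et al. [2] give conic descriptions of bounded bilinear terms, Belotti [5] studies bounded monomials over wedges, and Santana and Dey [21] represent the hull of a quadratic equation over a polytope using additional variables.

In this paper, we ask when a closed-form hull exists at all. Let $n\ge2$, let $f(x)=x_1^{b_1}\cdots x_n^{b_n}$ with real exponents $b_i\ge1$, and let

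$$B=[1,u_1]\times\cdots\times[1,u_n]\times[l_0,u_0],$$

where $u_i>1$ and $1\le l_0<u_0\le f(u_1,\dots,u_n)$. Other positive lower bounds on $x$ reduce to these by scaling. We consider

$$S^{\le}=\{(x,y)\in B\mid f(x)\le y\},\qquad S^{\ge}=\{(x,y)\in B\mid f(x)\ge y\},\qquad S^{=}=S^{\le}\cap S^{\ge}.$$

For $n=2$, the authors of [14] derive families of linear inequalities by lifting, and project out the parameter of each family. This yields one finite description of $\operatorname{conv}(S^\ge)$, valid for all exponents. For $\operatorname{conv}(S^\le)$ and $\operatorname{conv}(S^=)$, they assume that $b_1=1$.

We show that this assumption can be weakened, but that no method can remove it. Our formulas may use arithmetic, roots of polynomials, sign tests and a library of analytic functions. The *arity* of a formula is the largest number of arguments of a library function in it. Formulas of arity one are called *factorable*. We obtain three results for $\operatorname{conv}(S^\le)$ and $\operatorname{conv}(S^=)$.

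First, if the exponents are distinct, irrational and greater than one, and if $l_0=1$, the least arity of a description is exactly $n$ (Corollary 3.8). Thus convexification does not preserve factorability, and no analytic library of bounded arity repairs this.

Second, for $n=2$, factorable descriptions exist for all bounds exactly when $b_1=b_2$ or one exponent is rational. In these cases, $\exp$ and $\log$ suffice as a library (Theorem 4.4).

Third, the obstruction also affects polynomials. Theorem 4.4 characterizes the families of exponent pairs that have descriptions of bounded size. For example, the sets $x_1^kx_2^{k+1}=y$, $k\in\mathbb N$, do not, even if the library is chosen anew for each $k$.

The closest negative results come from outside optimization. Gabrielov [9] constructs fewnomial sets whose projections have unbounded fewnomial complexity, and an exponential set whose projection has no quantifier-free exponential description. There the library is fixed. Arbitrary libraries appear in work on Hilbert's thirteenth problem. Ostrowski [16] uses a function that satisfies no algebraic differential equation, and Randriambololona [20] uses a diagonal argument. In the framework of Beloshapka [4], Stepanova [24] constructs differentially algebraic functions that are not superpositions of univariate analytic functions and addition. Our surface is prescribed by the optimization problem and satisfies algebraic differential equations. Moreover, we must exclude every implicit equation for it, and not only a formula for the function of which it is the graph.

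The proof borrows several classical devices. We adjoin one function at a time, as in irreducibility proofs for Painlevé equations [15]. We use Siegel's counting argument for meromorphic functions [23]. We also split residues over $\mathbb Q$, as in the work of Ax [3] and of Prelle and Singer [19].

Section 2 defines formulas and records the results we quote. Section 3 proves the obstruction in $n$ variables. Section 4 constructs descriptions in all remaining cases for $n=2$. Section 5 contains concluding remarks.

## 2 Preliminary results

**Definition 2.1.** A *formula* is a finite rooted tree. At the root, the available values are the input variables. An internal node either branches on the sign of an available value, or adds one of the following values:

1. a real constant, or the sum, difference, product or quotient of two available values;
2. the $j$th smallest real root of a monic polynomial of degree $d$ whose coefficients are available values;
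3. $g(\zeta_1,\dots,\zeta_k)$, where the $\zeta_i$ are available values and the *library function* $g$ is real-analytic on an open subset of $\mathbb R^k$.

Each operation must be defined for every input that reaches it, and the polynomial in item 2 must then have no multiple complex root. The formula *describes* the set of inputs that reach a leaf labelled "yes". Its *size* is its number of nodes, where a root of degree $d$ counts $d$ times. Its *arity* is the largest $k$ in item 3. It is *factorable* if its arity is at most one, and *elementary* if its only library functions are $\exp$ and $\log$.

A formula computes a function if each leaf returns an available value instead. Formulas can be composed and joined by Boolean operations. Hence they cover minima, absolute values, piecewise analytic functions, and inequalities that apply on only part of the domain, such as those of [2, 14]. We use two standard facts.

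(F1) Semialgebraic sets and functions have formulas without library functions. This follows from cylindrical decomposition [6], with Euclid's algorithm used to remove multiple roots.

(F2) Subsets of $\mathbb R^{k+1}$, and functions of $k$ variables, that are definable in the real exponential field have formulas of arity at most $k$. This follows from analytic cell decomposition [8].

The following lemma turns a description of a set into an equation for its boundary.

**Lemma 2.2.** *Suppose that a formula describes $T\subseteq\mathbb R^{n+1}$, and that the boundary of $T$ contains the graph $\Sigma$ of an analytic function on a nonempty open subset of $\mathbb R^n$. Then all inputs in some open ball $U$ centered on $\Sigma$ follow a common path from the root, along which every value is analytic on $U$, and some value vanishes on $\Sigma\cap U$ but not identically on $U$.*

*Proof.* We descend the tree while maintaining such a ball. Each computation produces an analytic value. Consider a test of a value $v$. If $v\equiv0$ on $U$, all of $U$ takes the same branch. If $v$ is nonzero at a point of $\Sigma\cap U$, we pass to a small ball around that point. Otherwise, $v$ is the required value. The descent cannot reach a leaf, because $U$ meets both $T$ and its complement. □

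We next state the results that we quote.

**Proposition 2.3** ([14, Proposition 2.1, Theorem 3.11 and the reductions in Section 3]). *We have $\operatorname{conv}(S^=)=\operatorname{conv}(S^\le)\cap\operatorname{conv}(S^\ge)$. For $n=2$, $\operatorname{conv}(S^\ge)$ has an elementary formula whose size is bounded independently of the exponents and the bounds.* □

**Proposition 2.4** (Ax [3]). *Let $M$ be a field of characteristic zero with a set of derivations whose common kernel is $\mathbf k$. Let $\ell_1,\dots,\ell_N\in M$, $N\ge1$, be linearly independent over $\mathbb Q$ modulo $\mathbf k$. Suppose that nonzero $E_i\in M$ satisfy $\partial E_i=E_i\,\partial\ell_i$ for each derivation $\partial$. Then $\mathbf k(\ell,E)$ has transcendence degree at least $N+1$ over $\mathbf k$.* □

**Proposition 2.5** (Seidenberg [22]; see [17, Theorem 1]). *A field with two commuting derivations that is finitely generated over $\mathbb Q$ as a differential field embeds in the field of meromorphic functions on a ball in $\mathbb C^2$, the derivations becoming the two partial derivatives.* □

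**Proposition 2.6** (Weil [25]; see [18, Theorem 3.1 and Proposition 5.5]). *On a complex projective manifold $Z$, a divisor with complex coefficients is the residue divisor of a closed meromorphic 1-form if and only if its class in $H^2(Z,\mathbb C)$ is zero. The form can then be chosen with logarithmic poles.* □

## 3 Convex hull of $S^\le$ in $n$ variables

To shorten notation, let $\beta_i=b_i-1$, $z_i=x_i-1$ and $z_0=y$. Sums over $i$ run from $1$ to $n$. When $b_i>1$ and $\delta<1$, the equation

$$b_it^{\beta_i}-\beta_it^{b_i}=\delta$$

has a unique solution $t_i=t_i(\delta)>1$. We make the following assumptions.

(A1) The exponents $b_1,\dots,b_n$ are distinct and greater than one.

(A2) For some $\delta<1$, we have $t_i(\delta)<u_i$ and $l_0<t_i(\delta)^{b_i}<u_0$ for all $i$.

Since $t_i(\delta)\to1$ as $\delta\to1$, Assumption (A2) holds whenever $l_0=1$.

In Section 3.1, we identify a piece of the boundary of the hull. In Section 3.2, we show that certain vector fields associated with this piece have no nonconstant first integrals. We deduce in Section 3.3 that the piece has no equation of low arity.

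### 3.1 Linear inequalities for $\operatorname{conv}(S^\le)$

Define $\alpha_i=b_it_i^{\beta_i}$, $w_i=1/(t_i-1)$, and

$$r_i=\frac{b_iw_i}{w_i-\beta_i},\qquad P_i=P_i(w_i)=\frac{w_i(w_i+1)(w_i-\beta_i)}{b_i\beta_i}. \tag{1}$$

Direct computation gives the following observations.

(O1) $t_i=1+1/w_i$ and $\alpha_i=\delta r_i$.

(O2) $\delta\,dw_i/d\delta=P_i$ and $d\alpha_i/d\delta=-w_i$.

(O3) The function $w_i$ has positive derivative and maps $(-\infty,1)$ onto $(0,\infty)$. As $\delta\to-\infty$, $w_i\sim(\beta_i/|\delta|)^{1/b_i}$. By (A1), the functions $1,w_1,\dots,w_n$ are therefore linearly independent.

We also record three identities between rational functions of $w_i$:

$$P_i\,\frac{t_i'}{t_i}=-\frac{w_i-\beta_i}{b_i\beta_i},\qquad P_i\,r_i'=-(w_i+r_i),\qquad \beta_i\frac{t_i'}{t_i}-\frac{r_i'}{r_i}=\frac1{P_i}. \tag{2}$$

For $z=(z_1,\dots,z_n)>0$, Observation (O3) shows that

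$$\sum z_iw_i(\delta)=1 \tag{3}$$

has a unique solution $\delta(z)$, which is analytic in $z$. Set $\varphi(z)=\delta+\sum\alpha_iz_i$ with $\delta=\delta(z)$. By (O2) and (3), $\partial\varphi/\partial z_i=\alpha_i$.

**Proposition 3.1.** *For each $\delta<1$, the inequality*

$$y\ge\delta+\sum\alpha_iz_i \tag{4}$$

*is valid for $S^\le$. The graph $\Sigma$ of $\varphi$ over some nonempty open set lies in the boundaries of both $\operatorname{conv}(S^\le)$ and $\operatorname{conv}(S^=)$.*

*Proof.* Let $\mathbf e_i$ be the $i$th unit vector. The line $\delta+\alpha_iz_i$ is tangent to the convex function $(1+z_i)^{b_i}$ at $z_i=1/w_i$. A nonzero $z\ge0$ is a convex combination of the points $(\alpha\cdot z/\alpha_i)\mathbf e_i$. Since $\log f$ is concave,

$$f(\mathbf 1+z)\ge\min_i\,(1+\alpha\cdot z/\alpha_i)^{b_i}\ge\delta+\alpha\cdot z.$$

The case $z=0$ is clear. The points $z>0$ for which $\delta(z)$ satisfies (A2) form a nonempty open set. For such $z$, the point $(\mathbf 1+z,\varphi(z))$ is the convex combination, with weights $z_iw_i$, of the points $(\mathbf 1+\mathbf e_i/w_i,\,t_i^{b_i})\in S^=$. It satisfies (4) with equality. □

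### 3.2 First integrals

A library function with $n-1$ arguments is constant along two directions in $\mathbb R^{n+1}$, and some combination of these is tangent to $\Sigma$. We study this combination in an algebraic setting, in which the $w_i$ are treated as free variables subject only to (3).

Let $K$ be a field of characteristic zero with commuting derivations $D_1,D_2$. Let $b_1,\dots,b_n,z_0,\dots,z_n\in K$ satisfy the following assumptions.

(B1) $D_1b_i=D_2b_i=0$ and $b_i\notin\mathbb Q$ for all $i$.

(B2) The elements $z_0,\dots,z_n$ are algebraically independent over $\mathbb Q(b)$.

(B3) The $2\times(n+1)$ matrix $(D_jz_i)$ has rank two.

Let $w_1,\dots,w_{n-1}$ be indeterminates, define $w_n$ by $\sum z_iw_i=1$, and let $L=K(w)$. We use (1) and (O1) as definitions, with

$$G=1+\sum z_ir_i,\qquad \delta=z_0/G.$$

By (B2), the $r_i$ have distinct poles. It follows that $1,r_1,\dots,r_n$ are linearly independent over $K$. Hence $G\ne0$, and $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $K$. For $j=1,2$, set

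$$a_j=D_jz_0-\sum\alpha_iD_jz_i,\qquad e_j=\sum w_iD_jz_i,$$

and let

$$\Delta=a_1e_2-a_2e_1,\qquad H=\sum z_iP_i.$$

By (B3), $a_1$ and $a_2$ are linearly independent over $K$. Finally, let $v_i=(w_i-\beta_i)/b_i$ and $\tilde G=Gv_1\cdots v_n$. Then $\tilde G$, $\tilde Ga_j$ and $\tilde G\Delta$ belong to $K[w]$.

**Lemma 3.2.**

*(i) The polynomial $H$ is nonzero and does not divide $\tilde G\Delta$. In particular, $\Delta\ne0$.*

*(ii) For nonzero $\mu\in\mathbb Q(b)^n$, the polynomials $m=\sum\mu_i(w_i-\beta_i)$ and $H$ are coprime in $K[w]$.*

*Proof.* (i) Let $p_{ik}=D_1z_iD_2z_k-D_2z_iD_1z_k$. We restrict to the line on which $w_k=0$ for $k\ge3$, and use the parameter $\lambda=z_1w_1=1-z_2w_2$. With $\gamma_i=\beta_i/b_i$ and $\kappa_i=1/(b_iz_i)$, we have $v_1=\kappa_1\lambda-\gamma_1$, $v_2=\kappa_2(1-\lambda)-\gamma_2$, and

$$\gamma_1\gamma_2H=\gamma_2\lambda v_1(v_1+1)+\gamma_1(1-\lambda)v_2(v_2+1).$$

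The elements $\kappa_1,\kappa_2$ are algebraically independent over $\mathbb Q(b)$. Hence this polynomial has degree three, and the factors cancelled below are nonzero.

Suppose that $H$ divides $\tilde G\Delta$. On the line, $\tilde G\Delta$ is a nonzero constant times the left side of (5), which has degree at most three. Thus, for some $\epsilon\in K$,

$$\ell(\lambda)\big(v_1v_2+\lambda v_2+(1-\lambda)v_1\big)-\frac{z_0p_{12}}{z_1z_2}\lambda(1-\lambda)(v_2-v_1)=\epsilon\gamma_1\gamma_2H, \tag{5}$$

where $\ell=p_{01}w_1+p_{02}w_2$ is affine in $\lambda$. We evaluate (5) at $0$, at $1$, and at the point $\lambda^*=(\kappa_2+\gamma_1-\gamma_2)/(\kappa_1+\kappa_2)$ where $v_1=v_2$. This gives

$$\ell(0)=-\epsilon(\kappa_2-\gamma_2),\qquad \ell(1)=-\epsilon(\kappa_1-\gamma_1),\qquad \ell(\lambda^*)=\epsilon\big(\gamma_2\lambda^*+\gamma_1(1-\lambda^*)\big).$$

Since $\ell$ is affine, $2\epsilon(\kappa_1+\kappa_2)\lambda^*(1-\lambda^*)=0$. Therefore $\epsilon=0$, $\ell=0$, and $p_{01}=p_{02}=p_{12}=0$. The same argument applies to every pair of indices in place of $1,2$. This contradicts (B3).

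(ii) Since $z_1/z_2\notin\mathbb Q(b)$, the vectors $\mu$ and $z$ are not proportional, so $m$ has degree one. Suppose that $m$ divides $H$. The variety

$$\{(Z,W)\mid m(W)=0,\ Z\cdot W=1\}$$

is defined over $\mathbb Q(b)$ and is irreducible of dimension $2n-2$. By (B2), $z$ together with a generic zero of $m\in K[w]$ is a generic point of it. Hence $\sum Z_iP_i(W_i)$ vanishes on the whole variety. Varying $Z$, we find that $P_i(W_i)=0$ for all $i$ whenever $W\ne0$ and $m(W)=0$. There are infinitely many such $W$, whereas each $P_i$ has three roots. This is a contradiction. □

Let $\tau=\Delta/H$. We define a derivation $D$ of $L$ by

$$D|_K=a_2D_1-a_1D_2,\qquad Dw_i=\tau P_i. \tag{6}$$

This is consistent with $\sum z_iw_i=1$, because $\sum w_iDz_i=-\Delta$. Note that $Dz_0=\sum\alpha_iDz_i$. Applying $D$ to $z_0=\delta G$ and using (2), we obtain

$$D\delta=\tau\delta. \tag{7}$$

We call the *analytic case* that in which $K$ is the field of meromorphic functions on a ball $\Lambda\subseteq\mathbb C^2$ and $D_j=\partial/\partial s_j$. Elements of $L$ are then meromorphic functions on $Y=\Lambda\times\mathbb P^{n-1}$. We write $\mathcal C=\{c\in L\mid Dc=0\}$.

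**Lemma 3.3.** *In the analytic case, elements $c_0,\dots,c_k\in\mathcal C$ with linearly dependent differentials are algebraically dependent over $\mathbb C$.*

*Proof.* Write $c_j=N_j/N_*$, where $N_j$ and $N_*$ are polynomials in $w$ of degree at most $d_0$, with coefficients holomorphic on $\Lambda$. Choose a point $(s^0,w^0)$ near which $N_*\ne0$, the vector field $D$ is holomorphic, the map $c$ has constant rank, and $a_1/a_2$ is holomorphic with nonzero differential in $w$. The last condition can be met because $a_1/a_2\notin K$.

The rank of $c$ is at most $k$. For a polynomial $\Phi$ of degree at most $d$, requiring $\Phi(c)$ to vanish at $(s^0,w^0)$ to order greater than $2d_0d$ therefore imposes $O(d^k)$ linear conditions. Since $\Phi$ has $\binom{d+k+1}{k+1}$ coefficients, a nonzero solution exists for large $d$. Let $N=N_*^d\Phi(c)$, which has degree at most $d_0d$ in $w$.

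We use two rules. First, near $(s^0,w^0)$, the order of vanishing of $N$ is constant along trajectories of $D$, since the flow preserves $\Phi(c)$. Second, the orders of $N$ at two points $(s,w)$ and $(s,w')$ differ by at most $d_0d$. To see this, expand $N$ in the $w$-variables around either point and consider the orders of the coefficients at $s$.

By the second rule, $N$ has order greater than $d_0d$ at every point $(s^0,w)$. For $w$ near $w^0$, the trajectory through $(s^0,w)$ projects to a curve

$$T\mapsto s^0+T\,(a_2,-a_1)(s^0,w)+O(T^2).$$

The initial direction varies with $w$, so these curves cover a nonempty open set $\Lambda'\subseteq\Lambda$. By the first rule, $N$ has order greater than $d_0d$ at some point above each $s\in\Lambda'$. By the second rule, $N$ vanishes on $\Lambda'\times\mathbb C^{n-1}$. Hence $\Phi(c)=0$. □

**Proposition 3.4.** *Under (B1)–(B3), if $c\in L$ and $Dc=0$, then $c\in K$ and $D_1c=D_2c=0$.*

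*Proof.* Apply Proposition 2.5 to the differential field generated by the $b_i$, the $z_i$ and the coefficients of $c$. The embedding preserves (B1)–(B3). It thus suffices to show that $\mathcal C=\mathbb C$ in the analytic case. Assume that $\mathcal C\ne\mathbb C$.

**Step 1: a logarithmic form built from first integrals.** We have

$$a_1ds_1+a_2ds_2=d\delta+\sum z_id\alpha_i,\qquad e_1ds_1+e_2ds_2=-\sum z_idw_i.$$

Since $\Delta\ne0$, the forms $d\delta,dw_1,\dots,dw_n$ are a basis of the 1-forms with coefficients in $L$. In the coordinates $(\delta,w_1,\dots,w_n)$, let $\xi_i=P_i\,\partial/\partial w_i$. By (6) and (7),

$$D/\tau=\delta\,\partial/\partial\delta+\sum\xi_i.$$

The $\xi_i$ commute with each other and with $D/\tau$, so they preserve $\mathcal C$. Define

$$\omega_i=\beta_i\frac{dt_i}{t_i}-\frac{d\alpha_i}{\alpha_i}=\frac{dw_i}{P_i}-\frac{d\delta}{\delta},$$

where the equality follows from (2). Then $\omega_i(D)=0$, and $dc=\sum\xi_i(c)\,\omega_i$ for $c\in\mathcal C$.

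The vectors $(\xi_1c,\dots,\xi_nc)$, $c\in\mathcal C$, span a nonzero subspace of $\mathcal C^n$ that is stable under each $\xi_k$. In it, choose a vector $\lambda$ of minimal nonempty support, scaled so that one entry is $1$. Each $\xi_k\lambda$ has smaller support and hence is zero. Therefore $\lambda\in\mathbb C^n$, and

$$\omega:=\sum\lambda_i\omega_i=\sum_j p_j\,dc_j$$

for finitely many $p_j,c_j\in\mathcal C$.

**Step 2: descent to a projective manifold.** Let $Z$ be a projective manifold with function field $\mathbb C(p,c)$, and let $\psi:Y\dashrightarrow Z$ be the induced meromorphic map. By Lemma 3.3, a transcendence basis of this field has independent differentials on $Y$. Hence $\psi$ has generic rank $\dim Z$. The form $\eta=\sum_j p_jdc_j$ on $Z$ is therefore closed, because $\psi^*\eta=\omega$ is closed.

By resolution of singularities, we may assume that the polar components $Z_k$ of $\eta$ have simple normal crossings. If $\rho_k$ are the residues and $f_k$ are local equations of the $Z_k$, then locally

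$$\eta=\sum_k\rho_k\frac{df_k}{f_k}+dg \tag{8}$$

with $g$ meromorphic.

**Step 3: changing the residues.** Choose a $\mathbb Q$-linear map $\chi:\mathbb C\to\mathbb Q$ such that some $\chi(\lambda_i)$ is nonzero. By Proposition 2.6, $\sum_k\rho_k[Z_k]=0$. The classes $[Z_k]$ are rational, so $\sum_k\chi(\rho_k)[Z_k]=0$ as well. Proposition 2.6 now gives a closed form $\eta^\chi$ that is locally $\sum_k\chi(\rho_k)\,df_k/f_k$ plus a holomorphic form. On $Y$, define

$$\omega^\chi=\sum\Big(\chi(\lambda_i\beta_i)\frac{dt_i}{t_i}-\chi(\lambda_i)\frac{d\alpha_i}{\alpha_i}\Big).$$

Let $E\subset Y$ be an irreducible hypersurface. The map $\psi$ is holomorphic at a general point of $E$. By (8), the residue of $\omega$ along $E$ is

$$\sum_k\rho_k\operatorname{ord}_E(f_k\circ\psi)=\sum\big(\lambda_i\beta_i\operatorname{ord}_Et_i-\lambda_i\operatorname{ord}_E\alpha_i\big).$$

Applying $\chi$ shows that $\psi^*\eta^\chi$ and $\omega^\chi$ have the same residue along $E$. Both forms are logarithmic there, so their difference has no pole along $E$. The difference is thus holomorphic on $Y$. Every holomorphic 1-form on $\Lambda\times\mathbb P^{n-1}$ is pulled back from $\Lambda$, so

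$$\omega^\chi-\psi^*\eta^\chi=\theta_1ds_1+\theta_2ds_2,\qquad \theta_1,\theta_2\in K. \tag{9}$$

**Step 4: the contradiction.** We evaluate (9) on $D$. Since $\psi$ is constant along trajectories, $\psi^*\eta^\chi(D)=0$. From $\omega_i(D)=0$ and (2), we get $\omega^\chi(D)=\tau m$, where

$$m=\sum\mu_i(w_i-\beta_i),\qquad \mu_i=\frac{\beta_i\chi(\lambda_i)-\chi(\lambda_i\beta_i)}{b_i\beta_i}\in\mathbb Q(b).$$

As $\beta_i\notin\mathbb Q$, we have $\mu_i\ne0$ whenever $\chi(\lambda_i)\ne0$. Multiplying by $H\tilde G$ gives

$$m\,\tilde G\Delta=H\,(\theta_1\tilde Ga_2-\theta_2\tilde Ga_1)$$

in $K[w]$. By Lemma 3.2(ii), $H$ divides $\tilde G\Delta$. This contradicts Lemma 3.2(i). □

### 3.3 Nonlinear descriptions of $\operatorname{conv}(S^\le)$

We return to the surface $\Sigma$. Fix $\bar z>0$, and let $M$ be the field of germs of meromorphic functions at $\bar z$. Let $A=M[[h]]$ and $z_0=\varphi+h$. Set

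$$\partial_0=\frac{\partial}{\partial h},\qquad \partial_i=\frac{\partial}{\partial z_i}-\alpha_i\frac{\partial}{\partial h}\quad(i\ge1),$$

and let $\pi:A\to M$ be evaluation at $h=0$. Analytic germs at $(\bar z,\varphi(\bar z))$ embed in $A$. Under this embedding, the $\partial_j$ are the partial derivatives in $z_0,\dots,z_n$, and $\pi$ is restriction to the graph of $\varphi$. We write $\ell_i=\log t_i$, and denote by $\mathbf k$ the common kernel of the $\partial_j$ in $M$.

Under (A1), these objects have the following properties.

(P1) $A$ is an integral domain of characteristic zero. The derivations $\partial_j$ commute, and $\partial_jz_i$ is $1$ if $i=j$ and $0$ otherwise. The subfield $M$ contains $z_1,\dots,z_n$, is stable under the $\partial_j$, and is killed by $\partial_0$. The ring homomorphism $\pi$ fixes $M$, and elements outside its kernel are invertible.

(P2) For $v\in A$ and $i\ge1$, $\partial_i\pi(v)=\pi(\partial_iv)+\alpha_i\pi(\partial_0v)$.

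(P3) We have $b_i\in\mathbf k$. The elements $\delta\ne0$, $w_i$, $t_i$, $\alpha_i$, $\ell_i$ of $M$ satisfy (O1), (3), and

$$\pi(z_0)=\delta+\sum\alpha_iz_i,\qquad \delta\,\partial_jw_i=P_i\,\partial_j\delta,\qquad t_i\,\partial_j\ell_i=\partial_jt_i.$$

(P4) The elements $1,w_1,\dots,w_n$ are linearly independent over $\mathbf k$.

(P5) Let $X$ be an $A$-linear combination of the $\partial_j$ with $\pi(Xz_0)\ne\sum\alpha_i\pi(Xz_i)$. If $Xv=0$ and $\pi(v)=0$, then $v=0$.

For (P5), note that $Xh$ is invertible, so $X$ lowers by exactly one the order in $h$ of any nonzero element of $\ker\pi$.

We call any structure with properties (P1)–(P5) a *model*. The properties are first-order, so an ultraproduct of models is a model by Łoś's theorem [7]. This is what allows us to treat rational exponents.

A subfield $K\subseteq A$ is *free* if it contains $\mathbf k$ and $z_0,\dots,z_n$, is stable under the $\partial_j$, and $w_1,\dots,w_{n-1}$ are algebraically independent over $\pi(K)$. Observe that $\pi$ is injective on every subfield of $A$.

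**Lemma 3.5.** *A model in which no $b_i$ is rational contains a free field.*

*Proof.* Differentiating (3) gives $H\,\partial_j\delta=-\delta w_j\ne0$ for $j\ge1$, where $H=\sum z_iP_i$. By (2) and (P3),

$$\partial_j\ell_i=-\frac{w_i-\beta_i}{b_i\beta_i}\,\frac{\partial_j\delta}{\delta},\qquad \frac{\partial_j\alpha_i}{\alpha_i}=\beta_i\,\partial_j\ell_i.$$

By (P4), the $\ell_i$ are linearly independent over $\mathbf k$ modulo $\mathbf k$. Since $\beta_i\notin\mathbb Q$, the $2n$ elements $\ell_i,\beta_i\ell_i$ are linearly independent over $\mathbb Q$ modulo $\mathbf k$. Proposition 2.4 shows that $\mathbf k(\ell,t,\alpha)$ has transcendence degree at least $2n+1$. Hence $\mathbf k(t,\alpha)=\mathbf k(\delta,w)$ has transcendence degree $n+1$.

The derivations $w_n\partial_j-w_j\partial_n$, $1\le j<n$, kill $\mathbf k(\delta,w)$. Their values on $z_1,\dots,z_{n-1}$ form an invertible matrix. Thus $\mathbf k(\delta,w,z_1,\dots,z_{n-1})$ has transcendence degree $2n$.

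We have $\pi(z_0)=\delta(1+\sum z_ir_i)$, and this element is nonzero because $\partial_i\pi(z_0)=\alpha_i$. The field above is therefore generated by the $2n$ elements $\pi(z_0),z_1,\dots,z_n,w_1,\dots,w_{n-1}$, which must be algebraically independent. It follows that $\mathbf k(z_0,\dots,z_n)$ is contained in $A$ and is free. □

**Proposition 3.6.** *Let $K$ be a free field in a model in which no $b_i$ is rational. Suppose that $v\in A$ is algebraic over $K$, or that there are $\zeta_1,\dots,\zeta_{n-1}\in K$ and $g_1,\dots,g_{n-1}\in A$ with*

$$\partial_jv=\sum_{k=1}^{n-1}g_k\,\partial_j\zeta_k\qquad(j=0,\dots,n). \tag{10}$$

*Then some free field contains $K$ and $v$.*

*Proof.* If $v$ is algebraic, then $K[v]$ is a field. It is stable under the derivations and algebraic over $K$, so it is free.

Now assume (10). Among the $\zeta_k$, keep a maximal subfamily with linearly independent gradients. Append suitable $z_j$ to obtain $n+1$ elements of $K$ with invertible Jacobian matrix, and let $X_1,\dots,X_{n+1}$ be the dual derivations. They are $K$-linear combinations of the $\partial_j$. They commute, because their brackets are also such combinations and kill the $n+1$ chosen elements. Set $D_1=X_n$, $D_2=X_{n+1}$, and

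$$C=\{c\in A\mid D_1c=D_2c=0\}.$$

The ring $C$ contains $v$ and is stable under every $X_j$. Hence $R=K[C]$ is stable under every $\partial_j$. It suffices to show that the homomorphism

$$R[W_1,\dots,W_{n-1}]\to M \tag{11}$$

that extends $\pi$ and sends $W_i$ to $w_i$ is injective. The fraction field of $R$ is then contained in $A$ and is free.

Assumptions (B1)–(B3) hold for $K$. Since $K$ is free, we may identify the field $L$ of Section 3.2 with $\pi(K)(w)\subseteq M$. Let $X=a_2D_1-a_1D_2$, and define the derivation $D=\sum\pi(Xz_i)\,\partial_i$ of $M$. We have $\pi(Xz_0)=\sum\alpha_i\pi(Xz_i)$, so (P2) gives

$$D\circ\pi=\pi\circ X.$$

In particular, $D$ kills $\pi(C)$. Applying $D$ to (3) and using (P3), we find that $Dw_i=\tau P_i$. Thus $D$ restricts on $L$ to the derivation (6). By Proposition 3.4, its kernel in $L$ is $\pi(K\cap C)$.

Write an element of the kernel of (11) as $\sum_jc_j\Phi_j$, where $c_j\in C$ and the $\Phi_j\in K[W]$ are linearly independent over the field $K\cap C$. The images of the $\Phi_j$ in $L$ are linearly independent over the constants of $D$ in $L$. Their Wronskian is therefore nonzero. Since $D\pi(c_j)=0$, it follows that $\pi(c_j)=0$ for all $j$. As $a_1\ne0$, Property (P5) applied to $D_1$ gives $c_j=0$. □

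We can now prove the main result of this section.

**Theorem 3.7.** *For every $n\ge2$ and every $\sigma$, there is a finite set $Q\subset\mathbb Q$ with the following property. Under Assumptions (A1) and (A2), if no exponent belongs to $Q$, then neither $\operatorname{conv}(S^\le)$ nor $\operatorname{conv}(S^=)$ is described by a formula of arity less than $n$ and size at most $\sigma$.*

*Proof.* Assume the contrary, and enumerate $\mathbb Q$. For each $m$, there is an instance satisfying (A1) and (A2) that has such a formula and whose exponents avoid the first $m$ rationals.

Proposition 3.1 and Lemma 2.2 give a model for this instance, and a sequence of at most $\sigma$ values computed from $1+z_1,\dots,1+z_n,z_0$. Each value is a constant, is algebraic over the preceding values, or satisfies (10) with the $\zeta_k$ among the preceding values. The last case follows from the chain rule. One of the available values is nonzero and lies in $\ker\pi$.

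There are finitely many ways to specify the type of each step, the positions of its arguments, and the position of the vanishing value. We pass to a subsequence on which these data agree, and take a nonprincipal ultraproduct. We obtain a model containing a sequence with the same properties. No exponent of this model is rational, because each rational is excluded in all but finitely many instances.

By Lemma 3.5 and Proposition 3.6, the whole sequence lies in a subfield of $A$. But $\pi$ is injective on that subfield, a contradiction. □

**Corollary 3.8.** *Under Assumptions (A1) and (A2), if all exponents are irrational, then the least arity of a formula describing $\operatorname{conv}(S^\le)$ is exactly $n$. The same holds for $\operatorname{conv}(S^=)$.*

*Proof.* Theorem 3.7 applies for every $\sigma$. By Carathéodory's theorem, both hulls are definable in the real exponential field. Hence arity $n$ suffices by (F2). □

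**Example 3.9.** Let $x\in[1,2]^n$, let the bounds on $y$ be redundant, and let $b_i$ be the square root of the $i$th prime. For $n=2$, the convex hull of the graph of $x_1^{\sqrt2}x_2^{\sqrt3}$ has no factorable description, whatever the library. Taking $n=k+1$ and using (F2), we also see that the real exponential field does not acquire quantifier elimination when all its definable functions and relations of at most $k$ arguments are added to the language.

## 4 Convex hull of $S^\le$ in two variables

We now let $n=2$ and $b_1,b_2\ge1$, and drop (A1) and (A2). We show that Theorem 3.7 identifies the only obstruction.

### 4.1 Linear description of $\operatorname{conv}(S^\le)$

The points of $S^=$ above an edge of the rectangle $[1,u_1]\times[1,u_2]$ form an arc, possibly empty. Let $\Gamma_i$ be the union of the two arcs along which $x_i$ varies. For a vector $\alpha\in\mathbb R^2$, define

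$$h_i(\alpha)=\max\{\alpha\cdot x-y\mid(x,y)\in\Gamma_i\},\qquad h=\max\{h_1,h_2\},$$

where a maximum over the empty set is $-\infty$. Let $h_0(\alpha)$ be the same maximum taken over the endpoints of the arcs.

**Proposition 4.1.** *A point $(x,y)\in B$ belongs to $\operatorname{conv}(S^\le)$ if and only if*

$$\alpha\cdot x-y\le h(\alpha)\qquad\text{for all }\alpha>0. \tag{12}$$

*Proof.* Replacing $x_i$ by $1$, or $y$ by $u_0$, is an affine map that sends $S^\le$ into itself. Within $B$, the hull is therefore closed under decreasing $x$ and increasing $y$. It follows that the hull is the intersection of $B$ with its supporting halfspaces whose normals lie in $\mathbb R_{\ge}^2\times\mathbb R_{\le}$. By continuity, the normals $(\alpha,-1)$ with $\alpha>0$ suffice.

For fixed $y\in[l_0,u_0]$, a maximizer of $\alpha\cdot x$ over the corresponding slice of $S^\le$ satisfies $f(x)=y$. This level curve is the graph of a convex function, so the maximum is attained at one of its endpoints in the rectangle. Hence $h(\alpha)$ is the maximum of $\alpha\cdot x-y$ over $S^\le$. □

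On an arc of $\Gamma_2$, we have $x_1=\bar x$ and $y=\kappa x_2^{b_2}$ for constants $\bar x$ and $\kappa$, with $x_2$ in an interval $[t^-,t^+]$. If $b_2>1$, let $q_2=b_2/\beta_2$. The maximum over the arc is

$$\alpha_1\bar x+\kappa\beta_2(\kappa b_2)^{-q_2}\alpha_2^{q_2}\qquad\text{when}\quad \kappa b_2(t^-)^{\beta_2}\le\alpha_2\le\kappa b_2(t^+)^{\beta_2}.$$

In all other cases, including $b_2=1$, it is attained at an endpoint. By symmetry, we obtain the following observation.

(O4) The function $h_i$ is piecewise affine in $\alpha_1$, $\alpha_2$ and the single power $\alpha_i^{q_i}$, with a bounded number of pieces. The power occurs only when $\alpha_i$ lies in a compact interval $J_i\subset(0,\infty)$, and does not occur when $b_i=1$.

### 4.2 Nonlinear description of $\operatorname{conv}(S^\le)$

We first show that a parameter occurring with a single real power can be projected out.

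**Lemma 4.2.** *Let $E\subseteq\mathbb R^d\times\mathbb R^2$ be semialgebraic. Assume that each fiber $E_p$ is contained in a compact subset of the open positive quadrant. Then the set*

$$\{(p,q)\mid (a,a^q)\in E_p\text{ for some }a>0\}$$

*has an elementary formula.*

*Proof.* Take a cylindrical decomposition in the variables $(p,q,a,\rho)$ that is adapted to $E$. Refine it so that, for fixed $(p,q)$, each section $\rho=g(a)$ over an open interval is differentiable and $ag'-qg$ has constant sign. This is possible because these conditions are semialgebraic.

Each cell of $E_p$ is a point, a vertical segment, a graph, or a band between two graphs. It has at most four corners. They lie in the open quadrant and are semialgebraic functions of $(p,q)$.

The function $\rho a^{-q}$ is strictly increasing in $\rho$, and is constant or strictly monotone along each graph. Let $m^-$ and $m^+$ be its least and greatest values at the corners of a cell. The image of the cell is then $(m^-,m^+)$ if $m^-<m^+$, and $\{m^-\}$ otherwise. Thus the cell meets the curve $\rho=a^q$ exactly when $m^-<1<m^+$ or $m^-=m^+=1$. By (F1), these finitely many tests form an elementary formula. □

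**Proposition 4.3.** *If $b_1$ is rational, then $\operatorname{conv}(S^\le)$ has an elementary formula whose size is bounded in terms of $b_1$ alone. If $b_1=b_2$, it has an elementary formula whose size is bounded by an absolute constant.*

*Proof.* We collect $(x,y)$ and the boundedly many constants of the instance in a vector $p$. Consider a condition

$$\exists\,\alpha>0:\ \Psi(p,\alpha_1,\alpha_2,\alpha_i^{q_i}), \tag{13}$$

where $\Psi$ is semialgebraic and depends on its last argument only when $\alpha_i\in J_i$. The part of (13) with $\alpha_i\notin J_i$ is semialgebraic in $p$. For the other part, we restrict the last argument to the image of $J_i$ under the power, eliminate the other coordinate of $\alpha$ by the Tarski–Seidenberg theorem, and apply Lemma 4.2. Hence (13) has an elementary formula whose size depends only on $\Psi$. It remains to express the failure of (12) by such conditions.

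**Case 1: $b_1\in\mathbb Q$.** Here $h_1$ is semialgebraic. By (O4), the failure of (12) has the form (13) with $i=2$. The formula $\Psi$ depends only on $b_1$ and on finitely many case distinctions, such as which arcs are empty.

**Case 2: $b_1=b_2=b>1$.** We may assume that $u_1\ge u_2$. For $T\in[1,u_1u_2]$, let $m(T)$ be the larger value of $\alpha\cdot x$ at the two endpoints of the curve $x_1x_2=T$ in the rectangle. With $I=[l_0^{1/b},u_0^{1/b}]$,

$$h(\alpha)=\max_{T\in I}\,\{m(T)-T^b\}.$$

The function $m$ is continuous and piecewise affine. Its slope is $\max\{\alpha_1,\alpha_2\}$ on $[1,u_2]$, is $\alpha_1$ or $\alpha_1/u_2$ on each piece within $[u_2,u_1]$, and is $\min\{\alpha_1/u_2,\alpha_2/u_1\}$ on $[u_1,u_1u_2]$. The first slope is the largest and the last is the smallest. Therefore $m$ lies below the affine extensions of its first and last pieces.

Let $\Omega$ be the set of $\alpha>0$ that satisfy one of the following conditions:

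- $\alpha_2>\alpha_1$, and $\alpha_2=bT^{b-1}$ for some $T\in I\cap[1,u_2]$;
- $\alpha_2/u_1<\alpha_1/u_2$, and $\alpha_2/u_1=bT^{b-1}$ for some $T\in I\cap[u_1,u_1u_2]$.

Each condition amounts to linear inequalities in $\alpha$. If $\alpha\in\Omega$, the corresponding $T$ maximizes the difference between the affine extension and $T^b$. It therefore maximizes $m(T)-T^b$, and $h(\alpha)=h_2(\alpha)$.

Conversely, suppose that $h(\alpha)>\max\{h_0(\alpha),h_1(\alpha)\}$. The maximum is then attained at a stationary point inside an arc of $\Gamma_2$. The other endpoint of its level curve belongs to $\Gamma_1$ and has a strictly smaller value. These two facts give one of the conditions above, so $\alpha\in\Omega$.

Thus $h=h_2$ on $\Omega$, and $h=\max\{h_0,h_1\}$ elsewhere. The failure of (12) is the disjunction of two conditions (13), in which $b$ enters only through $p$ and $q_i$. □

We summarize the classification in the following theorem.

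**Theorem 4.4.** *Let $n=2$, let $\mathcal B\subseteq[1,\infty)^2$, and let $S$ denote either $S^\le$ or $S^=$. The following statements are equivalent.*

*(i) There is $\sigma$ such that $\operatorname{conv}(S)$ has a factorable formula of size at most $\sigma$ for every $(b_1,b_2)\in\mathcal B$ and all bounds.*

*(ii) The same holds with elementary formulas.*

*(iii) The set $\mathcal B$ is contained in the union of the line $b_1=b_2$ and finitely many lines $b_1=r$ or $b_2=r$ with $r\in\mathbb Q$.*

*In particular, for a single pair of exponents, $\operatorname{conv}(S)$ has a factorable formula for all bounds if and only if $b_1=b_2$, $b_1\in\mathbb Q$, or $b_2\in\mathbb Q$.*

*Proof.* Statement (iii) implies (ii) by Propositions 4.3 and 2.3, after interchanging $x_1$ and $x_2$ if necessary. Clearly (ii) implies (i). If (i) holds, we take $l_0=1$ and apply Theorem 3.7. Every pair in $\mathcal B$ then has equal entries or an entry in $Q\cup\{1\}$, which is (iii). In the last assertion, sufficiency follows from the equivalence and necessity from Corollary 3.8. □

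**Example 4.5.** We illustrate the three regimes on the surface $\Sigma$.

If $b_1=b_2=b>1$, then $\alpha_1=\alpha_2$, and the family (4) projects to $(x_1+x_2-1)^b\le y$.

If $b_1=2$ and $b_2>1$, then $\delta=1-w_1^{-2}$. With $w_2=(1-z_1w_1)/z_2$, equality in (4) becomes

$$(w_1+1)\big[(w_1-1+2z_1w_1)(w_2-\beta_2)+b_2z_2w_2(w_1-1)\big]=y\,w_1^2(w_2-\beta_2).$$

This is a cubic equation for $w_1$. Substituting the appropriate root in

$$b_2t_2^{\beta_2}-\beta_2t_2^{b_2}=1-w_1^{-2},\qquad t_2=1+1/w_2,$$

gives an elementary equation satisfied on $\Sigma$, of the same size for every $b_2$.

If $(b_1,b_2)=(k,k+1)$ with $k\in\mathbb N$ and $l_0=1$, each hull is semialgebraic. Nevertheless, Theorem 3.7 shows that the least size of a factorable description tends to infinity with $k$.

## 5 Conclusion

We have classified the bivariate monomials with exponents at least one whose bounded graphs over positive boxes always have factorable convex hulls, and the families of exponents that can be handled by descriptions of bounded size. The case $b_1=1$ solved in [14] is one of countably many rational lines on which uniform descriptions exist. The diagonal is the only other case. In $n$ variables, distinct irrational exponents greater than one force arity $n$ whenever Assumption (A2) holds.

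The obstruction lies in the projection step. The lifted inequalities (4) and (12) remain simple, and our results do not restrict numerical separation, approximation, or formulations with additional variables. Some regularity of the library is also necessary, since continuous univariate functions and addition represent every continuous function on a box [12].

Theorem 3.7 rests on a compactness argument and gives no rate at which the size must grow for integer exponents. Finding this rate, and determining the least arity for every exponent vector when $n\ge3$, remain open.
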